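# When Does Differential Privacy Need Hidden State? (The Price of Composition)

Claude

*Autonomous unpublished manuscript*

## Abstract

Composition theorems analyze an iterative algorithm as if every intermediate result were published. Hidden-state analyses consider only the final output, and for particular algorithms they give far smaller privacy bounds. We ask how much they can gain when the composition-based competitor is free to change the algorithm. We determine the total budget that $T$ equally private published steps need in order to reproduce the output distribution of an arbitrary $\rho$-zCDP algorithm on $n$ records. For $n^{-2}\lesssim\rho\le1$, it is $\min\{T\rho,\rho^{2/3}\}$ up to factors of $\log n$, regardless of the dimension of the data or the output. For $1/\log n\le\rho\le1$, it is $\Theta(\rho\min\{T,\log n\})$. So at ordinary privacy levels, Gaussian noise and plain composition match every zCDP algorithm up to one logarithm. At high privacy the loss is polynomial: we give a learning task that is solvable with $O(\rho^{-1/2})$ samples, but on which any composition of many small steps needs $\tilde\Omega(\rho^{-2/3})$. Our simulation is information-theoretic and uses general low-sensitivity queries.

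## 1 Introduction

Most private learning algorithms, including DP-SGD [1], are sequences of noisy steps. The standard analysis bounds each step in the worst case over everything that came before, and adds up the bounds. This treats the internal state as public, although usually only the final model is released.

A line of work, starting with privacy amplification by iteration [11], analyzes the final output directly [8, 21, 2, 4, 7]. Ye and Shokri [21] prove that on strongly convex smooth losses, the Rényi privacy loss of noisy mini-batch gradient descent converges, while its composition bound grows linearly. They conclude that private learning needs either a hidden-state analysis or a small number of steps. For some non-convex losses, in contrast, hiding the iterates of DP-SGD gains nothing [3].

These results compare two analyses of a fixed algorithm. They leave open whether a *different* algorithm, analyzed by composition alone, could produce the same model at the same privacy cost. The closest work we know concerns a single task. Steinke [19] asked whether adaptive Gaussian queries can match the exponential mechanism for private selection, and Leeman and Manurangsi [15] showed that they nearly can.

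The challenge is to answer this question for all algorithms at once, including those whose outputs are high-dimensional models.

***Contributions.*** We determine the worst-case price of composition, up to logarithmic factors, as a function of the dataset size $n$, the privacy level $\rho$ and the number of steps $T$ (Theorem 2.2).

**(i)** Every $\rho$-zCDP algorithm is reproduced, to any fixed total variation error, by $O(\log n)$ Gaussian steps of total budget $O(\rho\log n+(\rho\log n)^{2/3})$ (Theorem 3.5). The simulator is always private. It is correct on a dataset as soon as the original algorithm is private with respect to erasing records of that one dataset. With one additional stability test, and a loss in $\delta$, the method also covers $(\varepsilon,\delta)$-DP (Corollary 3.6).

**(ii)** The exponent $2/3$ and the factor $\log n$ are both necessary, even when each step may be an arbitrary zCDP mechanism (Section 4).

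**(iii)** The gap appears in the sample complexity of learning from i.i.d. data (Theorem 5.1).

The alternative posed by Ye and Shokri therefore holds in an algorithm-independent form. Splitting the budget over $T$ steps can cost a factor of about $T$. This loss stops growing at about $\rho^{-1/3}$ for small $\rho$, and at $\log n$ for constant $\rho$.

## 2 An overview of the problem and our approach

Datasets lie in $\mathcal X^n$ with the Hamming distance, and neighbors differ in one record. The record space $\mathcal X$ is countable, and output spaces are standard Borel. An algorithm $\mathcal A$ is *$\rho$-zCDP* [6] if $R_\alpha(\mathcal A(D)\Vert\mathcal A(D'))\le\alpha\rho$ for all neighbors and all $\alpha>1$, where $R_\alpha$ is the Rényi divergence. The converging bound of [21, Theorem 3.3] has this form. We write $c,C$ for positive absolute constants. Appendix A lists the standard facts we use.

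**Definition 2.1.** A *public-state algorithm* draws public coins and runs $T$ steps. Step $t$ is any $\rho_t$-zCDP mechanism, chosen from the coins and the outputs of earlier steps. The numbers $\rho_t$ are fixed in advance, and the *budget* is $B=\sum_t\rho_t$. The final output is a function of the coins and the step outputs. The algorithm is *Gaussian* if every step adds Gaussian noise to a vector-valued query of bounded worst-case $\ell_2$-sensitivity.

The *price of composition* $B^*(n,\rho,T)$ is the infimum of all $B$ with the following property. Every $\rho$-zCDP algorithm on $n$ records is matched, within total variation $0.1$ on every dataset, by a public-state algorithm with $\rho_1=\dots=\rho_T=B/T$.

Running $\mathcal A$ inside a single step gives the naive baseline $B^*\le T\rho$. Our main result says when this baseline can be improved.

**Theorem 2.2 (Price of composition).** *For all sufficiently large $n$, all $C/n^2\le\rho\le1$ and all $T\ge1$,*
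$$\frac{c\,\min\{T\rho,\ \rho^{2/3}\}}{\log(2/\rho)}\ \le\ B^*(n,\rho,T)\ \le\ C\min\big\{T\rho,\ \rho\log n+(\rho\log n)^{2/3}\big\}.$$
*If also $\rho\ge1/\log n$, then $B^*(n,\rho,T)=\Theta(\rho\min\{T,\log n\})$.*

The two sides differ by a factor $O(\log^2n)$. The proof, in Appendix D, combines the following two ideas.

***Each published bit makes the next one cheaper.*** We use public coins to turn a sample of $\mathcal A(D)$ into the winner of a race among candidates with random names. We then publish longer and longer prefixes of the winner's name. Each bit disqualifies half of its rivals. After about $\rho m^2+\sqrt{\rho\log n}\,m^{3/2}$ bits, erasing any $m$ records no longer changes the winner, and a further bit then costs only $O(1/m^2)$. Summing over $m=m_0,2m_0,\dots,n$, with $m_0\approx(\rho\log n)^{-1/3}$, gives the upper bound.

***Small steps must commit early.*** A single mechanism can pick one of exponentially many mini-batches at random and reveal a bit determined by that batch. A sequence of small steps has to accumulate evidence about such a bit gradually. We show that it can begin to do so for only polynomially many batches. It must then pay nearly the full cost of querying one fixed batch.

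## 3 Simulating any private algorithm with Gaussian steps

Fix any record $\bot\in\mathcal X$. For $A\subseteq[n]$, let $D_{-A}$ be $D$ with the records in $A$ replaced by $\bot$. A function $g$ is *$m$-stable at $D$* if $g(D_{-A})=g(D)$ whenever $|A|\le m$. Write $L=\log(n+1)$, and write $\Lambda=\log(1/\beta)$ for a target error $\beta\le1/2$. Complete proofs for this section are in Appendix B.

### 3.1 Stable values are cheap to publish

The first lemma is a form of the distance-to-instability technique [9, 20].

**Lemma 3.1.** *Let $g:\mathcal X^n\to\mathcal H$ with $\mathcal H$ countable, and let $m\ge0$. There is a query $q:\mathcal X^n\to[0,\infty)^{\mathcal H}$ with $\ell_1$-sensitivity at most $1$ and at most one nonzero coordinate, such that $q(D)=\frac{m+1}{2}e_{g(D)}$ whenever $g$ is $m$-stable at $D$. For finite $\mathcal H$, one Gaussian step of budget $8\log(|\mathcal H|/\gamma)/(m+1)^2$ recovers $g(D)$ at every such $D$ with probability at least $1-\gamma$.*

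### 3.2 Stability amplification by publishing random bits

Let $P_D$ be the law of $\mathcal A(D)$. Let $p_D$ be its density with respect to a probability measure $\nu$ that dominates every $P_D$.

A *race* is a Poisson process of points $(y_i,\tau_i)$ with intensity $\nu\otimes\mathrm{Leb}_{(0,\infty)}$. We call $y_i$ the *mark* of point $i$. Each point also has a *name*, which is an independent infinite string of fair bits. Its *time* at $D$ is $\tau_i/p_D(y_i)$.

Fix $D$. By the mapping theorem, the ordered times $t_{(1)}<t_{(2)}<\cdots$ form a unit-rate Poisson process, and the corresponding marks are i.i.d. from $P_D$, independently of the times. This is the Poisson functional representation [16]. In particular, $\mathrm{gap}(D)=\log(t_{(2)}/t_{(1)})$ is a standard exponential variable.

For a finite string $w$, let $\mathrm{win}_w(D)$ be the earliest point whose name starts with $w$. The *winner* is $\mathrm{win}_\emptyset(D)$. Almost surely, these are well defined for all $w$ and $D$.

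**Definition 3.2.** Let $E_A$ be the set where $e^{-\lambda|A|}p_D\le p_{D_{-A}}\le e^{\lambda|A|}p_D$ fails. We call $\mathcal A$ *$(m,\lambda,\gamma)$-regular at $D$* if
$$\sum_{1\le|A|\le m}\big(P_D(E_A)+P_{D_{-A}}(E_A)\big)\le\gamma .$$

**Lemma 3.3.** *Let $\mathcal A$ be $(m,\lambda,\gamma)$-regular at $D$, with $\gamma\le1$.*

*(a) With probability at least $1-2\gamma$, both of the following hold. We have $|\mathrm{gap}(D_{-A})-\mathrm{gap}(D)|\le2\lambda|A|$ for all $|A|\le m$. If $\mathrm{gap}(D)>2\lambda m$, then $\mathrm{win}_\emptyset$ is $m$-stable at $D$.*

*(b) Let $w$ be the first $\ell$ bits of the winner's name. With probability at least $1-\gamma-2^{1-\ell}e^{2\lambda m}$, the function $\mathrm{win}_w$ is $m$-stable at $D$.*

*Proof Sketch.* Erasures change the relevant times by a factor of at most $e^{\lambda m}$. So about $e^{2\lambda m}$ points can overtake the winner, and each of them shares its prefix with probability $2^{-\ell}$. ∎

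### 3.3 A dimension-free simulation theorem

> **Algorithm 1: Stabilizing a sample**
>
> **Parameters:** $\beta$, integers $m_0,J\ge0$, and $\lambda_0,\dots,\lambda_J\geq 0$ with $\lambda_0m_0\le1/3$. Set
> $$N=\lceil15\log(4/\beta)\rceil,\quad\gamma_j=\frac{\beta2^{-j}}{10N},\quad m_j=2^j(m_0+1)-1,\quad\ell_j=\Big\lceil\log_2\frac{2e^{2\lambda_jm_j}}{\gamma_j}\Big\rceil.$$
>
> 1. Draw $N$ independent races as public coins. If $m_0=0$, keep the first race and go to line 4.
> 2. For each race, let $f=\min\{\mathrm{gap},3\}$. Let $\tilde f$ be a $(3/m_0)$-Lipschitz function that agrees with $f$ at every $D'$ satisfying $|f(D'_{-A})-f(D')|\le|A|/m_0$ for all $|A|\le m_0$.
> 3. Publish the $N$ values $\tilde f(D)$, each with Gaussian noise of variance $1/(2\log(1/\gamma_0))$. Keep the first race whose published value is at least $2$, or the first race if there is none.
> 4. Let $w_0=\emptyset$. For $j=1,\dots,J$, apply Lemma 3.1, with depth $m_{j-1}$ and error $\gamma_j$, to the function giving the first $\ell_j$ bits of the name of $\mathrm{win}_{w_{j-1}}(\cdot)$. Call the result $w_j$.
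> 5. Return the function $\mathrm{win}_{w_J}$, which is determined by the public transcript.

**Proposition 3.4.** *For every $\mathcal A$, Algorithm 1 has at most $J+1$ Gaussian steps, and its budget is*
$$O\Big(\frac{\Lambda^2}{(m_0+1)^2}+\sum_{j=1}^J\frac{\lambda_j}{m_j}\Big).$$
*Suppose $\mathcal A$ is $(m_j,\lambda_j,\gamma_j)$-regular at $D$ for $0\le j\le J$. Then there is a random variable $Y\sim P_D$ such that, with probability at least $1-0.85\beta$, the returned function is $m_J$-stable at $D$ and its value at $D$ has mark $Y$.*

Once $m_J\ge n$, this value can be computed on the public dataset $\bot^n$.

**Theorem 3.5 (Universal simulation).** *For every algorithm $\mathcal A$, private or not, and every $\rho>0$, there is a Gaussian public-state algorithm with at most $\lceil\log_2(n+1)\rceil+1$ steps and budget*
$$O\big(\rho L+\Lambda^2(\rho L)^{2/3}+\Lambda^3\rho\big)$$
*whose output is within total variation $\beta$ of $\mathcal A(D)$ at every $D$ such that*
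$$\max\{R_\alpha(P_D\Vert P_{D_{-A}}),\,R_\alpha(P_{D_{-A}}\Vert P_D)\}\le\alpha\rho|A|^2\quad\text{for all }A\subseteq[n],\ \alpha>1.\tag{1}$$
*If $\mathcal A$ is $\rho$-zCDP, then (1) holds at every $D$.*

A Gaussian algorithm is itself zCDP, so general $(\varepsilon,\delta)$-DP requires another kind of step. One such step suffices.

**Corollary 3.6.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-DP with $0<\varepsilon\le1$. Suppose $0<\delta'\le\beta/2$ and $\log(1/\delta)\ge CL\log(1/\delta')/\varepsilon$. Then $\mathcal A$ is simulated within total variation $\beta$ by Gaussian steps of total budget $O(\Lambda^2\varepsilon^2)$, followed by one $(\varepsilon,\delta')$-DP noisy threshold test.*

***Comparison with Leeman and Manurangsi [15].*** They solve selection from a finite set $\mathcal Y$ with error within a factor $(\log\log|\mathcal Y|)^{O(1)}$ of the exponential mechanism. Their queries are scalar, and their result holds for any neighboring relation. We borrow their observations that thinning the candidates creates a gap, and that a gap makes Gaussian queries cheap. Theorem 3.5 reproduces the whole output distribution of any zCDP algorithm, on any output space. It relies on the product structure of datasets. As in the user-level reductions of Ghazi et al. [13], we take a union bound over erasures only, which keeps $|\mathcal X|$ out of the bounds.

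## 4 Lower bounds for compositions of arbitrary steps

Complete proofs for this section are in Appendix C.

### 4.1 A polynomial gap at high privacy

Let $k$ be large and $b=\lceil k^{2/3}\rceil$. Let $\mathcal Y$ be the set of all $b$-subsets of $[k]$, which we call *batches*. Draw a parameter $z$ uniformly from $[-1,1]^{\mathcal Y}$.

A record with *index* $i\in[k]$ is a triple $(i,u,v)$ with $u,v\in\{0,\pm1\}^{\mathcal Y}$. Given $z$, the entries of all records are independent, and:

- $u(y)\in\{\pm1\}$ has mean $|z_y|/2$;
- $v(y)\in\{\pm1\}$ has mean $z_y/2$ if $i\in y$, and $v(y)=0$ otherwise.

Thus every record carries information on the magnitude of $z_y$, but only the records in batch $y$ carry information on its sign. The *sign task* is to output any pair $(y,s)$ with $s=\operatorname{sign}z_y$. Success probabilities include the draw of $z$.

**Lemma 4.1.** *For large $k$, there is an $O(k^{-2})$-zCDP algorithm that solves the sign task with probability at least $0.67$, given one record of each index $1,\dots,k$. This remains true if up to $k/400$ of the records are replaced arbitrarily.*

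*Proof Sketch.* Pick $y$ at random, and report its estimated sign with a bias that grows with its estimated magnitude. On nearly consistent datasets, one record changes the bias by $O(1/k)$, except on an $e^{-\Omega(b)}$ fraction of batches, where the change is $O(1/b)$. This gives zCDP level $O(k^{-2}+b^{-3})$. The bias is switched off gradually as the dataset becomes inconsistent. ∎

**Theorem 4.2.** *Let $n$ be large. Fix the indices of $n$ records, and suppose each batch contains the indices of at most $\mu$ of these records. Then every public-state algorithm with*
$$\max_t\rho_t\le\frac{c}{n^2\log n}\qquad\text{and}\qquad B\le c\min\Big\{\frac1n,\frac1{\mu^2\log n}\Big\}$$
*solves the sign task with probability at most $0.55$.*

*Proof Sketch.* For each $y$, track the log-likelihood ratio for flipping the sign of $z_y$. A fingerprinting-type inequality [10] shows that, in expectation, only $O(n^2)$ of these ratios ever reach a small constant. Small steps rarely overshoot this level. From there, a further constant increase has probability $e^{-\Omega(1/(B\mu^2))}$. ∎

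For $n=k$ and $\mu=b$, the required budget is about $k^{-4/3}$, against $k^{-2}$ in Lemma 4.1.

### 4.2 A logarithmic gap at ordinary privacy

**Theorem 4.3.** *For large $n$ and $1/n\le\rho\le1$, there is a $\rho$-zCDP algorithm such that every public-state simulation with error $0.1$ and $\max_t\rho_t\le c\rho$ has budget at least $c\rho\log n$.*

*Proof Sketch.* We use pointer chasing [18] through $\Theta(\log n)$ tables, stored in disjoint blocks of records whose sizes double. A budget of $c\rho$ advances by at most one table. ∎

## 5 Example: the sample complexity of a learning task

The sign task becomes an i.i.d. learning problem when each index is drawn uniformly from $[k]$.

**Theorem 5.1.** *For large $k$ and $\rho=C/k^2$, a $\rho$-zCDP algorithm solves the sign task with probability at least $2/3$ from $7k$ i.i.d. samples. A public-state algorithm with budget $\rho$ and $\max_t\rho_t\le\rho/T$ that succeeds with probability at least $2/3$ needs*
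$$n\ \ge\ \frac{c\,k\,\min\{\sqrt T,\ k^{1/3}\}}{\sqrt{\log k}}$$
*samples.*

The proof is in Appendix D. A Gaussian step can be split into arbitrarily many smaller steps at no cost. So every Gaussian public-state algorithm needs $\tilde\Omega(\rho^{-2/3})$ samples for this task, whatever its queries and its number of iterations, while $O(\rho^{-1/2})$ samples suffice in general.

## 6 Conclusions and Discussion

We determined, up to logarithmic factors, how much any zCDP analysis can gain over composition. At constant privacy, the worst-case gain is $\Theta(\log n)$ in the budget. At high privacy it is polynomial in $1/\rho$, with exponent $1/3$. Neither bound grows with the dimension of the model.

Two limitations should be kept in mind. First, our simulator is not computationally efficient, and its queries are not sums of per-example gradients. It does not remove the value of hidden-state bounds for DP-SGD itself. Second, our lower bounds concern the additive worst-case zCDP accountant. They do not apply to parallel composition or to other joint analyses of the whole transcript. The hard instances also use exponentially long records.

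***Future Work and Other Related Work.*** Poisson races have been used to compress private mechanisms [17], and correlated sampling to turn private algorithms into replicable ones [5]. Our use of them differs in that every published step must have small worst-case sensitivity given the public coins. It remains open to close the logarithmic gap in Theorem 2.2 for small $\rho$, and to determine the price of composition among polynomial-time algorithms.

# Appendix

## A Preliminaries

**(A1) zCDP [6].** Adding $\mathcal N(0,\sigma^2I)$ to a query of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. Levels add under adaptive composition. A $\rho$-zCDP algorithm has $R_\alpha\le\alpha\rho d^2$ on datasets at distance $d$. If two densities are within a factor $e^{\pm\varepsilon}$ of each other, then $R_\alpha\le\min\{\varepsilon,\alpha\varepsilon^2/2\}$.

**(A2) Mixtures [21, Lemma 4.1].** The quantity $e^{(\alpha-1)R_\alpha(P\Vert Q)}$ is jointly convex in $(P,Q)$.

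**(A3) Tails.** Suppose $R_\alpha(P\Vert Q)\le\alpha r$ for all $\alpha>1$, and let $\Psi=\log(dP/dQ)$. Then $\mathbb E_Pe^{s\Psi}\le e^{s(s+1)r}$ for $s\ge0$. By Chernoff's bound, for $x\ge r$,
$$Q(\Psi\ge x)\le P(\Psi\ge x)\le e^{-(x-r)^2/(4r)}.$$

**(A4) Hellinger distance.** The quantity $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is jointly convex, does not increase under post-processing, and satisfies $\mathrm{TV}^2\le H^2\le\mathrm{KL}$. If $P,Q$ are laws of finite sequences with conditional laws $P_t,Q_t$ given the past, then $H^2(P,Q)\le C\,\mathbb E_P\sum_tH^2(P_t,Q_t)$ [14, 12].

## B Proofs for Section 3

### B.1 Proof for Lemma 3.1

Let $r=m+1$, and let $G_h$ be the set of datasets at which $g$ is $m$-stable with value $h$. If $D$ and $D'$ differ exactly on $A$, then $D_{-A}=D'_{-A}$. So $G_h$ and $G_{h'}$ are at distance at least $r$ for $h\ne h'$. Define
$$q_h(D)=\max\{0,\ r/2-\mathrm{dist}(D,G_h)\}.$$
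At most one coordinate is positive, and each coordinate is $1$-Lipschitz.

Suppose neighbors $D,D'$ have different positive coordinates $h,h'$. Then $r\le\mathrm{dist}(D,G_h)+1+\mathrm{dist}(D',G_{h'})$, which gives $q_h(D)+q_{h'}(D')\le1$. So the $\ell_1$-sensitivity is at most $1$.

Add noise of variance $\sigma^2$ and take the largest coordinate. At a stable $D$, this fails with probability at most $|\mathcal H|e^{-r^2/(16\sigma^2)}$. Setting this equal to $\gamma$ gives the stated budget $1/(2\sigma^2)$. ∎

### B.2 Proof for Lemma 3.3

(a) The two earliest marks at $D$ have law $P_D$, and those at $D_{-A}$ have law $P_{D_{-A}}$. So with probability at least $1-2\gamma$, for every $A$, none of these four marks lies in $E_A$.

On this event, each of the four points has times at $D$ and $D_{-A}$ that agree within a factor $e^{\lambda|A|}$. Hence $t_{(1)}$ and $t_{(2)}$ each change by at most this factor, which bounds the change in the gap. The winner at $D_{-A}$ has time at most $e^{2\lambda m}t_{(1)}(D)$ at $D$. If $\mathrm{gap}(D)>2\lambda m$, it must therefore be the winner at $D$.

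(b) Condition on the winner's mark $y^*$, time $t^*$ and name. With probability at least $1-\gamma$, the mark $y^*$ lies in no $E_A$. Assume this. The other points form a Poisson process of intensity at most $\nu\otimes\mathrm{Leb}$, and each has prefix $w$ independently with probability $2^{-\ell}$.

A point that beats the winner at $D_{-A}$ has time at most $e^{\lambda m}t^*$ there. There are two cases.

- Its mark is outside $E_A$. Then its time at $D$ is at most $e^{2\lambda m}t^*$. This condition does not involve $A$, and the expected number of points satisfying it is at most $e^{2\lambda m}t^*$.
- Its mark is in $E_A$. The expected number of such points is at most $e^{\lambda m}t^*P_{D_{-A}}(E_A)$. The sum over $A$ is at most $e^{\lambda m}t^*$.

Multiply by $2^{-\ell}$ and use $\mathbb Et^*=1$. ∎

### B.3 Proof for Proposition 3.4

*The function $\tilde f$ exists.* Take two datasets at distance $d$ that satisfy the condition in line 2. If $d\le m_0$, erasing the records where they differ shows that their $f$-values differ by at most $2d/m_0$. Otherwise the values differ by at most $3\le3d/m_0$. So $f$ is $(3/m_0)$-Lipschitz on such datasets $D'$. We may take $\tilde f(D)=\inf_{D'}\{f(D')+3\,\mathrm{dist}(D,D')/m_0\}$, or $\tilde f=0$ if there is no such $D'$.

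*Budget.* We have $N=O(\Lambda)$ and $\log(1/\gamma_j)=O(\Lambda+j)$. Line 3 costs $9N\log(1/\gamma_0)/m_0^2$. Round $j$ of line 4 costs
$$\frac{8\log(2^{\ell_j}/\gamma_j)}{(m_{j-1}+1)^2}\le\frac{64\lambda_j}{m_j}+\frac{C(\Lambda+j)}{4^j(m_0+1)^2}.$$
Summing gives the claim.

*Correctness.* Consider the ideal choice of race, which uses $f(D)$ in place of $\tilde f(D)$ with the same noise. Let $Y$ be the winner's mark in that race. The ideal choice depends only on the ordered times and the noise, so $Y\sim P_D$. We exclude the following events.

- Lemma 3.3(a), at depth $m_0$, fails in some race. This has probability at most $2N\gamma_0$.
- Some noise term in line 3 exceeds $1$. This has probability at most $N\gamma_0$.
- No race passes the ideal test. Each passes with probability at least $e^{-2}/2>1/15$, so this has probability at most $\beta/4$.
- Lemma 3.3(b), with $(m_j,\lambda_j,\gamma_j,\ell_j)$, fails for some race and some $j\ge1$. This has probability at most $2N\sum_{j\ge1}\gamma_j\le2N\gamma_0$.
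- Some round of line 4 fails to recover a value that is stable at $D$. This has probability at most $\gamma_0$.

The total is at most $6N\gamma_0+\beta/4=0.85\beta$. If $m_0=0$, the first three events are not needed.

Outside these events, $2\lambda_0\le1/m_0$ gives $\tilde f(D)=f(D)$ in every race, so the algorithm keeps the ideal race. Its gap is at least $1>2\lambda_0m_0$. Hence $\mathrm{win}_{w_0}$ is $m_0$-stable at $D$, which is also trivially true if $m_0=0$. By induction on $j$, the string $w_j$ is the true prefix of the winner's name, and $\mathrm{win}_{w_j}$ is $m_j$-stable at $D$. ∎

### B.4 Proof for Theorem 3.5

Define
$$\lambda(m,\gamma)=\rho m+2\sqrt{\rho\,(mL+\log(4/\gamma))}.$$
Assume (1), and apply (A3) in both directions with $r=\rho|A|^2$ and $x=\lambda(m,\gamma)|A|$. For $1\le|A|\le m$, this gives $P_D(E_A)+P_{D_{-A}}(E_A)\le\gamma e^{-mL}$. There are at most $e^{mL}$ such sets, so $\mathcal A$ is $(m,\lambda(m,\gamma),\gamma)$-regular at $D$.

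Let $m_0$ be the largest integer $m\ge0$ with $m\lambda(m,\gamma_0)\le1/3$. Put $\lambda_j=\lambda(m_j,\gamma_j)$, and let $J$ be the least $j$ with $m_j\ge n$. Then $J\le\lceil\log_2(n+1)\rceil$. Run Algorithm 1 and output the mark of $\mathrm{win}_{w_J}(\bot^n)$. By Proposition 3.4, the error is at most $\beta$.

For the budget, let $r_0=m_0+1$. By maximality, $r_0\lambda(r_0,\gamma_0)>1/3$. So one of $\rho r_0^2$, $\ 2\sqrt{\rho L}\,r_0^{3/2}$ and $2r_0\sqrt{\rho\log(4/\gamma_0)}$ exceeds $1/9$. Therefore
$$r_0^{-2}\le C\big((\rho L)^{2/3}+\rho\Lambda\big).$$
Since $m_j\ge2^{j-1}r_0$ for $j\ge1$, summing and applying Young's inequality gives
$$\sum_{j=1}^J\frac{\lambda_j}{m_j}\le\rho J+C\sqrt{\frac{\rho L}{r_0}}+\frac{C\sqrt{\rho\Lambda}}{r_0}\le C\big(\rho L+(\rho L)^{2/3}+\rho\Lambda+r_0^{-2}\big).$$
Proposition 3.4 now gives the budget. The last claim of the theorem is group privacy (A1). ∎

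### B.5 Proof for Corollary 3.6

Output laws $P,Q$ on datasets at distance $a\ge1$ satisfy $P(S)\le e^{a\varepsilon}Q(S)+ae^{a\varepsilon}\delta$ for every $S$. Taking $S=\{p>e^{2a\varepsilon}q\}$, where $p,q$ are the densities, gives $Q(S)\le P(S)\le2ae^{a\varepsilon}\delta/\varepsilon$. So $\mathcal A$ is $(m,2\varepsilon,\gamma)$-regular everywhere provided that
$$8me^{m(\varepsilon+L)}\delta/\varepsilon\le\gamma.$$

Take $\lambda_j=2\varepsilon$ and $m_0=\lfloor1/(6\varepsilon)\rfloor$. Let $J$ be the least $j$ for which $r:=m_j+1\ge8\log(1/\delta')/\varepsilon$. Then $r\le16\log(1/\delta')/\varepsilon$, and the assumption on $\delta$ gives regularity at every level. By Proposition 3.4, the budget is $O(\Lambda^2\varepsilon^2)$.

Let $q$ now be the query of Lemma 3.1 for $\mathrm{win}_{w_J}$ at depth $m_J$. If $q(D)\ne0$ and $\|q(D)\|_1+\mathrm{Lap}(1/\varepsilon)>r/4$, publish the mark of the point that indexes the nonzero coordinate. Otherwise publish a fixed default.

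On neighbors with the same nonzero coordinate, this test is $\varepsilon$-DP. On all other neighbors, both norms are at most $1$, so each run gives the default except with probability $\frac12e^{-\varepsilon(r/4-1)}\le\delta'$. At a stable $D$, the test fails with probability at most $\delta'^2/2\le\beta/16$. ∎

## C Proofs for Section 4

### C.1 Proof for Lemma 4.1

Treat the record in position $i$ as having index $i$, and define
$$\hat u_y=\frac2k\sum_{i\in[k]}u_i(y),\qquad\hat v_y=\frac2b\sum_{i\in y}v_i(y).$$
Call a batch $y$ *ambiguous* if $\hat u_y>0.2$ and $|\hat v_y|<0.1$. Put $\zeta=10^{-5}$, and let $\mathrm{Bad}$ be the set of datasets on which more than an $e^{-\zeta b}$ fraction of batches are ambiguous. Define
$$\kappa(D)=\min\{1,\ 400\,\mathrm{dist}(D,\mathrm{Bad})/k\},$$
$$f_y(D)=\kappa(D)\cdot\mathrm{clip}_{[0,1]}(20\hat u_y-4)\cdot\mathrm{clip}_{[-1,1]}(20\hat v_y).$$
The algorithm draws $y$ uniformly, and then draws $s\in\{\pm1\}$ with probability $\frac12+\frac14sf_y(D)$.

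*Privacy.* Fix neighbors $D,D'$. Given $y$, the log-likelihood ratio of $s$ is at most $\varepsilon_y=|f_y(D)-f_y(D')|$ in absolute value. The three factors of $f_y$ change by at most $400/k$, $80/k$ and $80/b$. So $\varepsilon_y\le\varepsilon_2:=560/b$ always.

We claim that $\varepsilon_y\le\varepsilon_1:=480/k$ outside an exceptional fraction $2e^{-\zeta b}$ of batches. If either dataset is in $\mathrm{Bad}$, then $\varepsilon_y\le400/k$ for all $y$. Otherwise, take $y$ unambiguous in both. If the middle factor vanishes on both datasets, then $\varepsilon_y=0$. If not, then $|\hat v_y|\ge0.1$ on one of them. As $4/b\le0.05$, the last factor is then the same on both. This proves the claim.

If $\alpha\ge\zeta b/(2\varepsilon_2)$, then $R_\alpha\le\varepsilon_2\le2\alpha\varepsilon_2^2/(\zeta b)$. For smaller $\alpha$, let $x_y$ be $(\alpha-1)$ times the Rényi divergence given $y$. By (A1), $x_y\le\min\{\zeta b/2,\ \alpha(\alpha-1)\varepsilon_y^2/2\}$. Using $e^x\le1+xe^x$ on the exceptional batches,
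$$e^{(\alpha-1)R_\alpha}=\mathbb E_ye^{x_y}\le e^{\alpha(\alpha-1)\varepsilon_1^2/2}+\alpha(\alpha-1)\varepsilon_2^2e^{-\zeta b/2}.$$
In both cases, $R_\alpha/\alpha\le\varepsilon_1^2/2+2\varepsilon_2^2/(\zeta b)=O(k^{-2})$.

*Utility.* Let $D$ be the dataset before any replacement. By Hoeffding's inequality, each batch satisfies $\big|\hat u_y-|z_y|\big|\le0.01$ and $|\hat v_y-z_y|\le0.01$, except with probability $4e^{-b/80000}$. By Markov's inequality, with probability $1-o(1)$, at most an $e^{-\zeta b}/2$ fraction of batches fail these bounds.

Let $A$ be any set of at most $k/200$ records. By Hoeffding's inequality for sampling without replacement, at most an $e^{-b/20000}$ fraction of batches have $|y\cap A|>b/100$. So on every dataset within distance $k/200$ of $D$, all but an $e^{-\zeta b}$ fraction of batches satisfy
$$\big|\hat u_y-|z_y|\big|\le0.03,\qquad|\hat v_y-z_y|\le0.05.$$
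For such a batch, $\hat u_y>0.2$ implies that $|\hat v_y|>0.12$ and that $\hat v_y$ has the sign of $z_y$. These datasets are therefore not in $\mathrm{Bad}$, and $\kappa=1$ within distance $k/400$ of $D$.

There, each such batch yields the correct sign with probability at least $1/2$, and with probability $3/4$ if $|z_y|\ge0.28$. The success probability is at least $\frac12+\frac{0.72}4-o(1)\ge0.67$. ∎

### C.2 Proof for Theorem 4.2

Condition on the public coins. For a given step and history, let $\nu$ be the output law of the step on a fixed reference dataset. Let $h_D$ be the density, with respect to $\nu$, of its output law on $D$, and put $h_z=\mathbb E_{D\sim z}h_D$. By (A1),
$$\int h_D^s\,d\nu\le e^{s(s-1)\rho_tn^2}\qquad\text{for }s\notin[0,1].\tag{2}$$

**Step 1: fresh data in each step.** Let $Q_z$ be the law of the transcript when every step receives an independent dataset drawn given $z$. Its density $q_z$, with respect to the transcript law on the reference dataset, is the product of the functions $h_z$.

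Let $D^{(j)}$ be $D$ with record $j$ redrawn. By convexity, the Efron–Stein inequality and $H^2\le\mathrm{KL}$,
$$\mathbb E_{D\sim z}H^2(h_z,h_D)\le2\int\mathrm{Var}_z\big(\sqrt{h_D}\big)\,d\nu\le\sum_{j=1}^n\mathbb EH^2(h_D,h_{D^{(j)}})\le n\rho_t.$$
Apply (A4) with the expectation taken under $Q_z$, which does not depend on $D$. On average over $D$, the real transcript is within total variation $\sqrt{CnB}\le0.01$ of $Q_z$. From now on we work under $Q_z$, with $z$ uniform.

**Step 2: the total information about all signs is small.** For a function $F$ of the dataset, $\mathbb E_zF$ is continuous in $z$ and polynomial on each orthant. Its derivative in $z_y$ is $\mathbb E_z[FS_y]$, where $S_y$ is the score.

The scores are centered and independent across $y$. Each is a sum of at most $2n$ independent terms of variance at most $1/3$. Bessel's inequality therefore gives $\sum_y(\partial_y\mathbb E_zF)^2\le n\mathrm{Var}_zF$. In particular,
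$$V:=\sum_y\frac{(\partial_yh_z)^2}{h_z}\le n\,\frac{\mathrm{Var}_z(h_D)}{h_z}\le n\Big(\mathbb E_{D,D'\sim z}\frac{h_D^2}{h_{D'}}-h_z\Big),$$
with $D,D'$ independent. Since $\rho_tn^2\le1$, group privacy gives the first bound below. Cauchy–Schwarz and (2) give the second:
$$\int V\,d\nu\le n(e^{2\rho_tn^2}-1)\le7\rho_tn^3,\qquad\|V\|_{L^2(\nu)}\le Cn.\tag{3}$$
The scores of successive steps are martingale differences, so Fisher information adds over steps. Hence
$$\sum_y\int\big(\partial_y\sqrt{q_z}\big)^2\le\tfrac74Bn^3\le n^2.\tag{4}$$

Let $z^y$ be $z$ with coordinate $y$ negated. For any Lipschitz $G$, integrating along that coordinate and applying Cauchy–Schwarz gives
$$\mathbb E_z\big(G(z)-G(z^y)\big)^2\le4\,\mathbb E_z(\partial_yG)^2.\tag{5}$$
Combining (4) and (5),
$$\sum_y\mathbb E_zH^2(Q_z,Q_{z^y})\le4n^2.\tag{6}$$
Both (4) and (6) also hold for every prefix of the transcript.

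**Step 3: few likelihood ratios start to grow.** Let $\Psi_t^y$ be the log-likelihood ratio of the first $t$ outputs under $Q_z$ against $Q_{z^y}$. Put $\eta=1/30$. Let $W_y$ be the event that $\Psi_t^y\ge\eta$ for some $t$.

Stopping at the first such $t$ shows that $Q_z(W_y)\ge e^\eta Q_{z^y}(W_y)$. So $H^2(Q_z,Q_{z^y})\ge(1-e^{-\eta/2})^2Q_z(W_y)$. By (6), $\sum_y\Pr(W_y)\le Cn^2$.

**Step 4: further growth is unlikely.** Negating the entries $v(y)$ turns a dataset drawn given $z$ into one drawn given $z^y$, and changes at most $\mu$ records. By (A1) and (A2), step $t$ has $R_\alpha(h_z\Vert h_{z^y})\le\alpha\rho_t\mu^2$.

Condition on $z$ and on the transcript up to the first crossing of $\eta$. By (A3), the remaining increment of $\Psi^y$ exceeds $\eta$ with probability at most $e^{-\eta^2/(16B\mu^2)}$. This is at most $n^{-3}$ for small $c$.

**Step 5: large jumps are unlikely.** Fix a step $t$ with $\rho_t>0$. Write $q=q_z$ for the density of the first $t-1$ outputs, and $h=h_z$. Let primes denote evaluation at $z^y$. Define
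$$\phi(h)=\int_1^hx^{-1/2}\,\mathbf 1\{|\log x|\ge\eta/4\}\,dx.$$
If $h>e^\eta h'$, then $\phi(h)-\phi(h')\ge\frac\eta2e^{-\eta/2}\sqrt h$. Put $G=\sqrt q\,\phi(h)$, so that
$$\sqrt q\,\big(\phi(h)-\phi(h')\big)=(G-G')+\big(\sqrt{q'}-\sqrt q\big)\phi(h').$$
Integrating over the first $t$ outputs,
$$\Pr(\Psi_t^y-\Psi_{t-1}^y>\eta)\le C\,\mathbb E_z\int\Big[(G-G')^2+\big(\sqrt q-\sqrt{q'}\big)^2\phi(h')^2\Big].\tag{7}$$

Let $U=\{|\log h|\ge\eta/4\}$, and let $\tau_t$ be the supremum of $\nu(U)^{1/2}$ over all $z$ and all histories. We have $\phi(h)^2\le8(1+h)\mathbf 1_U$. So (2), (3) and Cauchy–Schwarz give
$$\int\phi(h)^2d\nu\le C\tau_t,\qquad\int V\mathbf 1_U\,d\nu\le Cn\tau_t.$$
Moreover,
$$\sum_y(\partial_yG)^2\le2\phi(h)^2\sum_y(\partial_y\sqrt q)^2+2qV\mathbf 1_U.$$
By (4), (5) and (6), the sum of (7) over $y$ is therefore at most $Cn^2\tau_t$.

By (A2) and (A3), $\tau_t\le2e^{-\eta^2/(512\rho_tn^2)}$. Since $\rho_tn^2\le c/\log n$, this is at most $C(\rho_tn^2)\,n^{-4}$ for small $c$. Summing over $t$, the expected number of pairs $(y,t)$ with a jump larger than $\eta$ is at most $CB=O(1/n)$.

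**Step 6: conclusion.** If $\Psi_T^y>3\eta$, then $W_y$ occurs. In addition, either the first crossing is a jump larger than $\eta$, or the later increment exceeds $\eta$. Steps 3 to 5 give $\sum_y\Pr(\Psi_T^y>3\eta)=O(1/n)$.

The success probability $p$ under $Q_z$ thus satisfies
$$p\le e^{3\eta}\sum_y\mathbb E_z\,Q_{z^y}\big(\text{output}=(y,\operatorname{sign}z_y)\big)+O(1/n)\le e^{0.1}(1-p)+O(1/n).$$
The last inequality substitutes $z^y$ for $z$ in term $y$, which turns that term into the probability of reporting $y$ with the wrong sign. Hence $p\le0.53$ for large $n$, and Step 1 finishes the proof. ∎

### C.3 Proof for Theorem 4.3

Set $J=\lfloor\frac13\log_2n\rfloor$, $K_0=1$, $K_1=n^{16}$ and $K_{j+1}=K_j^4$ for $j\ge1$. Let $m_j=\lceil\sqrt{8\log K_j/\rho}\rceil$. Then
$$m_1+\dots+m_j\le\sqrt{128\log K_j/\rho},\tag{8}$$
which is at most $n$ for $j\le J$ and large $n$.

Draw independent uniformly random tables $F_j:[K_{j-1}]\to[K_j]$. Block $j$ of the dataset consists of $m_j$ copies of $F_j$, and all other records are $\bot$. Put $x_0=1$ and $x_j=F_j(x_{j-1})$.

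*The algorithm.* Start from $\hat x_0=1$. At level $j$, form the histogram of the values that the records of block $j$ assign to $\hat x_{j-1}$, ignoring records that are not level-$j$ tables. Add $\mathcal N(0,1/\rho)$ to each count, and let $\hat x_j$ be the maximizer. Output $\hat x_J$.

A record enters only one histogram, whose $\ell_2$-sensitivity is $\sqrt2$. So the algorithm is $\rho$-zCDP. It outputs $x_J$ except with probability $\sum_jK_je^{-\rho m_j^2/4}\le2/K_1$.

*The lower bound.* Suppose a simulator has $\max_t\rho_t\le\rho/4096$ and $B\le J\rho/4096$. Condition on its coins. Group its steps into $J$ consecutive phases, possibly empty, each of budget at most $\rho/2048$. Let $Z_j$ be the transcript of phase $j$.

Let $\pi_j$ be the supremum of $\Pr(x_j\in S)$ over lists $S$ of size at most $K_j^{1/4}$ that are computed from $(Z_{\le j},F_{>j})$. We show that $\pi_1\le2/n$ and $\pi_j\le\pi_{j-1}+2/n$. Then the simulator outputs $x_J$ with probability at most $2J/n$, which contradicts its accuracy.

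Fix such a list $S$. Rerun phase $j$ on the dataset whose first $j$ blocks are replaced by $\bot$, and let $\omega(x)$ be the probability that the resulting list contains $x$. Then $\omega$ depends only on $(Z_{<j},F_{>j})$, and $\sum_x\omega(x)\le K_j^{1/4}$.

By (8) and (A1), the order-$2$ Rényi divergence of the true phase from the rerun is at most $\frac18\log K_j$. Let $p=\Pr(x_j\in S\mid Z_{<j},F_1,\dots,F_J)$. Cauchy–Schwarz gives $p^2\le K_j^{1/8}\omega(x_j)$.

The set $S'=\{x:\omega(x)\ge K_j^{-1/4}\}$ has size at most $K_j^{1/2}$, and it contains $x_j$ whenever $p\ge K_j^{-1/16}$. Hence
$$\Pr(x_j\in S)\le\Pr(x_j\in S')+1/n.$$
For $j=1$, the set $S'$ is independent of the uniform value $x_1$. This gives $\pi_1\le2/n$.

For $j\ge2$, let $S''=F_j^{-1}(S')$. This list is computed from $(Z_{\le j-1},F_{>j-1})$, and it contains $x_{j-1}$ whenever $x_j\in S'$. If $Z_{<j}$ were generated on $\bot^n$, then given $S'$, the size $|S''|$ would be binomial with mean at most $K_{j-1}K_j^{-1/2}\le1$. In that case $\mathbb Ee^{|S''|}\le e^2$.

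The true joint law of the tables and $Z_{<j}$ has KL divergence at most $Bn^2$ from that law. By the Donsker–Varadhan inequality, $\mathbb E|S''|\le Bn^2+2\le n^3$. Since $K_{j-1}^{1/4}\ge n^4$, the list $S''$ is too large with probability at most $1/n$. Therefore $\Pr(x_j\in S')\le\pi_{j-1}+1/n$. ∎

## D Proofs for Theorems 2.2 and 5.1

### D.1 Proof for Theorem 2.2

*Upper bound.* We already have $B^*\le T\rho$. Theorem 3.5 with $\beta=0.1$ gives $R=O(\log n)$ Gaussian steps of total budget $B_0=O(\rho\log n+(\rho\log n)^{2/3})$.

If $T<2R$, then $T\rho=O(\rho\log n)$ and we are done. Otherwise we equalize the steps, as in [15]. Replace a step of budget $\rho_j$ by $\lceil T\rho_j/(2B_0)\rceil$ repetitions, each of budget $2B_0/T$. Average the answers, and add public noise to restore the original variance. This uses at most $T/2+R\le T$ steps, so $B^*\le2B_0$.

*Lower bounds.* For $\rho\ge1/n$, Theorem 4.3 shows that either $B/T>c\rho$ or $B\ge c\rho\log n$. So $B^*\ge c\rho\min\{T,\log n\}$. This matches the upper bound when $\rho\log n\ge1$. It also implies the displayed lower bound when $\rho$ exceeds any fixed constant.

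For smaller $\rho$, choose $k=\Theta(\rho^{-1/2})\le n$ so that the algorithm of Lemma 4.1 is $\rho$-zCDP. Let it ignore the other $n-k$ records, which we fix. A simulator solves the sign task with probability at least $0.57$. Apply Theorem 4.2 with $k$ records and $\mu=b$. Either $B/T>c/(k^2\log k)$ or $B>c/(b^2\log k)$. Since $b^2=\Theta(\rho^{-2/3})$, the bound follows. ∎

### D.2 Proof for Theorem 5.1

*Upper bound.* Fill position $i$ of a dataset of size $k$ with the first sample of index $i$, or with a fixed record if there is none. Run the algorithm of Lemma 4.1. Replacing one sample changes at most two positions, so the result is $O(k^{-2})$-zCDP.

With $7k$ samples, the expected number of missing indices is at most $e^{-7}k<k/1000$. By McDiarmid's inequality, it is below $k/400$ with probability $1-o(1)$. The missing positions count as replaced records, so the success probability is at least $0.67-o(1)\ge2/3$.

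*Lower bound.* Extra samples can be ignored, so it suffices to rule out
$$n=\big\lfloor c_1k\min\{\sqrt T,k^{1/3}\}/\sqrt{\log k}\big\rfloor$$
for a small constant $c_1$. By Chernoff's bound, with probability $1-o(1)$, each index occurs at most $C(n/k+\log k)$ times. Condition on such indices, which are independent of $z$. For large $k$, we may take $\mu=Cb(n/k+\log k)\le C'c_1k/\sqrt{\log k}$. Then
$$\rho n=o(1),\qquad\rho\mu^2\log n=O(c_1^2),\qquad(\rho/T)\,n^2\log n=O(c_1^2).$$
For small $c_1$, Theorem 4.2 bounds the success probability by $0.55+o(1)<2/3$. ∎
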